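\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\title{Decoupling in Nonlinear Two-Time-Scale Stochastic Approximation:\\
Inverse Theorems, an Elliptic Equation,\\ and Rigidity of Averaged SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
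\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}
\maketitle

\begin{abstract}
Local linearity is sufficient for the slow iterate of nonlinear two-time-scale stochastic approximation to attain the decoupled mean-square rate $O(\beta_k)$, and examples show that it cannot simply be dropped. We prove converses that apply to each individual system. Fix a Lipschitz contractive system with martingale noise that has six moments and a nondegenerate H\"older fast covariance. Take stepsizes $\alpha_k\asymp k^{-a}$ and $\beta_k\asymp k^{-b}$, and require the rate locally uniformly in the right-hand side of the equations being solved. Let $\Phi$ be the slow drift written as a function of the value of the fast drift. For $a<b<2a$, the system decouples if and only if $\Phi$ is $C^{1,b/a-1}$ in that variable. For $b\ge2a$ and a fast drift with H\"older Jacobian, an explicit elliptic operator $\cL$ takes over: decoupling at $b=2a$ is equivalent to local boundedness of $\cL\Phi$, and decoupling at $b>2a$ forces $\cL\Phi=0$.

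This gives a converse to the Polyak--Juditsky theorem for every $a\in(0,1)$. Let $f$ be strongly convex with Lipschitz gradient, and let the noise covariance at the optimum be constant or proportional to the Hessian. Averaged SGD has error $O(1/k)$, locally uniformly over all linear tilts of $f$, exactly when $\nabla^2f$ is locally $(1/a-1)$-H\"older for $a>1/2$, when one explicit trace of $\nabla^3f$ is locally bounded for $a=1/2$, and when $f$ is quadratic for $a<1/2$. The last case rests on a new Liouville theorem for an anisotropic analogue of the Monge--Amp\`ere equation.
\end{abstract}

\section{Introduction}

Two-time-scale stochastic approximation (TTSA) solves a pair of equations $h(x,y)=v$, $g(x,y)=w$ from noisy evaluations, using the recursion
\begin{equation}\label{eq:ttsa}
\begin{aligned}
x_{k+1}&=x_k+\alpha_k\big(h(x_k,y_k)-v+\xi_{k+1}\big),\\
y_{k+1}&=y_k+\beta_k\big(g(x_k,y_k)-w+\zeta_{k+1}\big).
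\end{aligned}
\end{equation}
Here $\alpha_k\asymp k^{-a}$ and $\beta_k\asymp k^{-b}$ with $0<a<b\le1$. The recursion \emph{decouples} if the mean-square error of $y_k$ is $O(\beta_k)$, so that the larger fast stepsize costs nothing in the slow rate. The best-known instance is Polyak--Ruppert averaging \cite{ruppert,pj}, where decoupling is the $O(1/k)$ rate of the averaged iterate.

Linear systems decouple \cite{konda,kaledin}. For Lipschitz contractive systems with $b=1$ and $a>1/2$, Chandak \cite{chandak} proved the weaker bound $O(\alpha_k)$. Decoupling for nonlinear systems has been derived from local linearity, asymptotically in \cite{mp} and in finite time by Han, Li, and Zhang \cite{hlz}. The latter also raised the question of necessity and gave a system that fails to decouple. Sarkar and Aggarwal \cite{sa} showed, in a normal form with $b=1$, that a remainder of order $1+\rho$ gives the rate $k^{-1}+k^{-a(1+\rho)}$, and that one scalar example attains it. Further examples appear in \cite{lbg,root}. These lower bounds describe the worst member of a class. They do not tell us whether a given system decouples, and \cite{sa} notes that symmetry can make a rough system converge quickly at a particular equilibrium.

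We therefore take up the structural question of \cite{sa} one system at a time:
\begin{quote}
\emph{Given the drifts $h$ and $g$, what property of them is equivalent to decoupling?}
\end{quote}
A user of \eqref{eq:ttsa} does not know where the solution lies. Accordingly, we keep $h$ and $g$ fixed and ask for the rate locally uniformly in the right-hand side $(v,w)$. For maximum likelihood in an exponential family, this is local uniformity in the true parameter.

\paragraph{Regularity relative to the fast drift.}
Contraction makes $x\mapsto h(x,y)$ invertible, so there is a unique function $\Phi$ with
\[
g(x,y)=\Phi\big(h(x,y),y\big).
\]
Under the stability and noise assumptions of Section~\ref{sec:form}, and for $b<2a$, decoupling is equivalent to H\"older continuity of $D_v\Phi$ in $v$ with exponent $b/a-1$. The drifts themselves need only be Lipschitz. For $b=1$, the threshold $a(1+\rho)=1$ of \cite{sa} is thus exact for every such system, once $\rho$ is read as the regularity of $\Phi$.

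\paragraph{A second transition at $b=2a$.}
From this point on, H\"older regularity no longer characterizes decoupling. Suppose that $D_xh$ is H\"older, let $S$ be the limiting covariance of $(h(x_k,y_k)-v)/\sqrt{\alpha_k}$, and put $\cL=\tr(SD_v^2)$. Decoupling at $b=2a$ is equivalent to local boundedness of $\cL\Phi$. Decoupling at any $b>2a$ forces $\cL\Phi=0$.

\paragraph{Rigidity of averaged SGD.}
Polyak and Juditsky \cite{pj} allow every $a\in(0,1)$ for linear problems, but require $a(1+\rho)>1$ for a remainder of order $1+\rho\le2$. For SGD on an objective $f$, the equation $\cL\Phi=0$ is a nonlinear third-order system for $f$. With constant isotropic noise it says that $\det\nabla^2f$ is constant. For any constant covariance, and for covariance proportional to the Hessian, we prove that its only entire solutions with Hessian bounded above and below are quadratics. In these settings no nonquadratic objective has the $O(1/k)$ rate, locally uniformly over all tilts, when $a<1/2$.

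\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Separation & General TTSA decouples & Averaged SGD ($b=1$) decouples\\
\midrule
$b<2a$ & iff $\Phi\in C^{1,b/a-1}_{\rm loc}$ in $v$ & iff $\nabla^2f\in C^{1/a-1}_{\rm loc}$\\[1mm]
$b=2a$ & iff $\cL\Phi\in L^\infty_{\rm loc}$ & iff $\Sigma:\nabla^3f\in L^\infty_{\rm loc}$\\[1mm]
$b>2a$ & only if $\cL\Phi=0$ & iff $f$ is quadratic\\
\bottomrule
\end{tabular}
\caption{Locally uniform decoupling under Assumptions~\ref{ass:stab} and~\ref{ass:noise}. The last two entries for general TTSA assume that $D_xh$ is H\"older. The last entry for SGD assumes the covariance condition \eqref{eq:cov}. The matrix $\Sigma$ is defined in \eqref{eq:lyap}, and derivatives in the middle row are Sobolev derivatives.}
\end{table}

\paragraph{Technical novelty.}
We regard the law of $h(x_k,y_k)$, indexed by $v$, as a positive linear approximation operator. It nearly reproduces affine functions, and a small slow error forces it to approximate $\Phi$ well. This lets us adapt two ideas from the theory of Bernstein polynomials: the inverse argument of Berens and Lorentz \cite{bl} and the parabola argument of Baj\v{s}anski and Bojani\'c \cite{bb}. The new ingredients are a smoothing estimate that needs neither a differentiable drift nor a noise density, and two matrix inequalities that yield the Liouville theorem.

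Our upper bounds use the averaged-noise device of \cite{chandak} and the Abel cancellation of \cite{pj,sa}, applied to the nonlinear fast residual. That residual is used algorithmically in \cite{sa2}. For smooth systems, $\cL\Phi$ corresponds to the leading coefficient in known bias expansions \cite{ddb,ms}. Here the smoothness of $\Phi$ is deduced from the rate.

\paragraph{Contributions.}
Under the assumptions just described, we prove the following.
\begin{enumerate}[leftmargin=*]
\item An equivalence between locally uniform rates and smoothness of $\Phi$ (Theorem~\ref{thm:inverse}). For $b<2a$ and noise depending continuously on the problem, the resulting criterion also holds at each single equilibrium outside a meagre set (Corollary~\ref{cor:sub}).
\item A characterization by the operator $\cL$ of root-mean-square errors $O(\alpha_k)$ for $b\ge2a$, and $o(\alpha_k)$ for $b>2a$ (Theorem~\ref{thm:sat}).
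\item The classification of averaged SGD for all $a\in(0,1)$, and the Liouville theorem behind it (Theorems~\ref{thm:sgd} and~\ref{thm:liouville}).
\end{enumerate}

\section{Residual normal form}\label{sec:form}

Fix norms on $\R^{d_x}$ and $\R^{d_y}$, both written $|\cdot|$ and not necessarily Euclidean. For $z=(x,y)$ let $|z|=|x|+|y|$, and for a random vector let $\norm{Z}_p=(\E|Z|^p)^{1/p}$. The stepsizes are
\[
\alpha_k=c_\alpha\bar k^{-a},\qquad \beta_k=c_\beta\bar k^{-b},\qquad \bar k=k+k_0,
\]
with $0<a<b\le1$, $c_\alpha,c_\beta>0$, and $k_0\ge1$.

\begin{assumption}[Stability]\label{ass:stab}
The maps $h$ and $g$ are Lipschitz. There are $\mu,\nu>0$ such that the following hold for all sufficiently small $\eta>0$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For every $y$, the map $x\mapsto x+\eta h(x,y)$ is $(1-\mu\eta)$-Lipschitz.
\item For every $v$, the map $y\mapsto y+\eta\Phi(v,y)$ is $(1-\nu\eta)$-Lipschitz, with $\Phi$ as in \eqref{eq:Phi}.
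\end{enumerate}
If $b=1$, then also $\nu c_\beta\ge1$.
\end{assumption}

By (a) and the contraction principle, $h(x,y)=v$ has a unique solution $x=\lambda(v,y)$, and $\lambda$ is Lipschitz. Define the Lipschitz map
\begin{equation}\label{eq:Phi}
\Phi(v,y)=g(\lambda(v,y),y),\qquad\text{so that}\qquad g(x,y)=\Phi(h(x,y),y).
\end{equation}
Thus $\Phi(v,\cdot)$ is the usual reduced drift, and Assumption~\ref{ass:stab} is the usual nested contraction condition, imposed for each right-hand side.

We index right-hand sides by the \emph{target} $\theta=(v,y^*)$, setting $w=\Phi(\theta)$. The solution is then $z^*=(x^*,y^*)$ with $x^*=\lambda(\theta)$. Let $\cU$ be an open set of targets. For each $\theta\in\cU$, run \eqref{eq:ttsa} from the same deterministic point $z_0$, and write
\[
X_k=x_k-x^*,\qquad Y_k=y_k-y^*,\qquad Z_k=(X_k,Y_k),\qquad u_k=h(z_k)-v.
\]

\begin{assumption}[Noise]\label{ass:noise}
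For each $\theta\in\cU$, the noises are martingale differences for a filtration $(\mathcal F_k)$, and
\[
\E_\theta\big[|\xi_{k+1}|^6+|\zeta_{k+1}|^6\mid\mathcal F_k\big]\le\sigma(\theta)(1+|z_k|^6),
\qquad
\E_\theta\big[\xi_{k+1}\xi_{k+1}^\top\mid\mathcal F_k\big]=\Gamma(\theta,z_k).
\]
The function $\sigma$ is locally bounded, $\Gamma$ is locally H\"older continuous, and $\Gamma_\theta\coloneqq\Gamma(\theta,z^*)$ is positive definite.
\end{assumption}

Discrete and multiplicative noises are allowed. Below, $K$ always denotes a compact subset of $\cU$. With $\Delta_e^2\phi(v)=\phi(v+e)+\phi(v-e)-2\phi(v)$, define
\[
\cE_k(K)=\sup_{\theta\in K}\big(\E_\theta|Y_k|^2\big)^{1/2},
\qquad
\Omega_K(t)=\sup_{(v,y)\in K,\ |e|\le t}\big|\Delta_e^2\Phi(\cdot,y)(v)\big|.
\]
The system \emph{decouples on $\cU$} if $\cE_k(K)=O(\sqrt{\beta_k})$ for every $K$.

\section{Main results}

\begin{theorem}[Rates are equivalent to regularity]\label{thm:inverse}
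Suppose Assumptions~\ref{ass:stab} and~\ref{ass:noise} hold. Let $1\le s<2$ and $as\le b$. Then
\[
\cE_k(K)=O(\alpha_k^{s/2})\ \text{ for every }K
\quad\Longleftrightarrow\quad
\Omega_K(t)=O(t^s)\ \text{ as }t\to0,\text{ for every }K.
\]
If $as<b$, the equivalence also holds with $o$ in place of $O$ on both sides.
\end{theorem}

\begin{corollary}[Decoupling for $b<2a$]\label{cor:sub}
Under the same assumptions, let $b<2a$. The system decouples on $\cU$ if and only if $D_v\Phi$ exists and is $(b/a-1)$-H\"older in $v$, locally uniformly on $\cU$.

Suppose also that the law of each $z_k$ is weakly continuous in $\theta$. Then, for all $\theta$ outside a meagre subset of $\cU$, the bound $\E_\theta|Y_k|^2=O(\beta_k)$ holds at the single target $\theta$ if and only if this regularity holds in a neighborhood of $\theta$.
\end{corollary}

Both statements are proved in Appendix~\ref{app:inverse}.

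\begin{remark}[Interpretation]
For the normal form of \cite{sa} with a Lipschitz remainder, $h=-Ax$ and $g=-By+Hx+R(x)$, so $\Phi$ is exactly as smooth as $R$. For Polyak--Ruppert averaging, $g=x-y$ is linear but $\Phi=h^{-1}(v)-y$, so the condition falls on the fast drift. The case $s=1$ of the theorem shows that a single kink of $\Phi$ in $v$ rules out a locally uniform mean-square error $o(\alpha_k)$.
\end{remark}

\subsection{The elliptic regime}

Suppose now that $D_xh$ exists. Put $A_\theta=-D_xh(z^*)$, which satisfies $|e^{-tA_\theta}|\le e^{-\mu t}$, and define
\begin{equation}\label{eq:lyap}
A_\theta\Sigma_\theta+\Sigma_\theta A_\theta^\top=\Gamma_\theta,
\qquad S_\theta=A_\theta\Sigma_\theta A_\theta^\top,
\qquad \cL\Phi(\theta)=\tr\big(S_\theta D_v^2\Phi(\theta)\big).
\end{equation}
The matrix $S_\theta$ is positive definite, and $\cL$ acts on each coordinate of $\Phi$. We say that \emph{$\cL\Phi$ is locally bounded} if two conditions hold on $\cU$. First, each $\Phi(\cdot,y)$ belongs to $W^{2,q}_{\rm loc}$ for all $q<\infty$. Second, for each $K$ there is $C$ such that $|\cL\Phi(v,y)|\le C$ for every $y$ and almost every $v$ with $(v,y)\in K$.

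\begin{theorem}[Elliptic characterization]\label{thm:sat}
Suppose Assumptions~\ref{ass:stab} and~\ref{ass:noise} hold, $b\ge2a$, and $D_xh$ is locally H\"older continuous.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\cE_k(K)=O(\alpha_k)$ for every $K$ if and only if $\cL\Phi$ is locally bounded. For $b=2a$ this characterizes decoupling on $\cU$.
\item Let $b>2a$. Then $\cE_k(K)=o(\alpha_k)$ for every $K$ if and only if $\Phi$ is $C^2$ in $v$ and $\cL\Phi=0$ on $\cU$. In particular, this equation is necessary for decoupling on $\cU$.
\end{enumerate}
\end{theorem}

We do not claim that $\cL\Phi=0$ suffices for decoupling at every $b>2a$. The next corollary and Section~\ref{sec:sgd} give cases in which the equation can be solved, and the criterion is then complete.

\begin{corollary}[Decoupling for $b>2a$]\label{cor:affine}
Under Assumptions~\ref{ass:stab} and~\ref{ass:noise}, a system of the form
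\begin{equation}\label{eq:affine}
g(x,y)=Hh(x,y)+G(y),\qquad H\text{ a constant matrix},
\end{equation}
decouples for all $a<b$. Conversely, suppose that $D_xh$ is locally H\"older, the eigenvalues of $\Gamma_\theta$ are bounded away from $0$ and $\infty$, and either $d_x\le2$ or $S_\theta$ does not depend on $v$. If the system decouples on the set of all targets for some $b>2a$, then \eqref{eq:affine} holds.
\end{corollary}

The proofs are in Appendix~\ref{app:sat}.

\section{Transfer to averaged stochastic gradient descent}\label{sec:sgd}

Let $f:\R^d\to\R$ be strongly convex with Lipschitz gradient. For $p\in\R^d$, averaged SGD for the tilted objective $f(x)-p^\top x$ is
\[
x_{k+1}=x_k-\alpha_k\big(\nabla f(x_k)-p-\xi_{k+1}\big),
\qquad
\bar x_k=\frac1k\sum_{j<k}x_j,
\qquad \alpha_k=c_\alpha(k+1)^{-a}.
\]
This is \eqref{eq:ttsa} with $h=-\nabla f$, $v=-p$, $g=x-y$, $\zeta=0$, and $\beta_k=1/(k+1)$. Assumption~\ref{ass:stab} holds, and $Y_k=\bar x_k-x^*$ for $k\ge1$. When $f\in C^2$, write $\Sigma(x^*)$ for the solution of \eqref{eq:lyap}, and $\Sigma:\nabla^3f$ for the vector with entries $\sum_{i,j}\Sigma_{ij}\partial_{ijl}f$.

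\begin{theorem}[Converse to the Polyak--Juditsky theorem]\label{thm:sgd}
Let $f$ be as above, and let the noise, indexed by $p$, satisfy Assumption~\ref{ass:noise}. The bound $\E_p|\bar x_k-x^*|^2=O(1/k)$ holds locally uniformly in $p\in\R^d$ exactly in the following cases.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For $1/2<a<1$: if and only if $f\in C^2$ and $\nabla^2f$ is locally $(1/a-1)$-H\"older.
\item For $a=1/2$: if and only if $f\in W^{3,q}_{\rm loc}$ for all $q<\infty$ and $\Sigma:\nabla^3f\in L^\infty_{\rm loc}$.
\item For $0<a<1/2$, provided that the covariance at the optimum has the form
\begin{equation}\label{eq:cov}
\Gamma_\theta=\Gamma_0+c\,\nabla^2f(x^*)
\end{equation}
with constants $\Gamma_0\succeq0$ and $c\ge0$: if and only if $f$ is quadratic.
\end{enumerate}
\end{theorem}

When $c=0$, condition \eqref{eq:cov} does not presuppose a second derivative. Part (iii) depends on the following deterministic result.

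\begin{theorem}[Liouville theorem]\label{thm:liouville}
Let $f\in C^4(\R^d)$, and suppose that $A=\nabla^2f$ satisfies $\mu I\preceq A\preceq LI$ with $\mu>0$. Let $\Gamma_0\succeq0$ and $c\ge0$ satisfy $\Gamma_0+cI\succ0$, and define $\Sigma$ by $A\Sigma+\Sigma A=\Gamma_0+cA$. If $\Sigma:\nabla^3f=0$ on $\R^d$, then $f$ is quadratic.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:sgd}.

\begin{remark}[Two noise models]
If $\Gamma_\theta=I$, then $\Sigma=\frac12(\nabla^2f)^{-1}$ and $\Sigma:\nabla^3f=\frac12\nabla\log\det\nabla^2f$. The boundedness condition in (ii) says that $\det\nabla^2f$ is locally Lipschitz, and Theorem~\ref{thm:liouville} reduces to a case of the J\"orgens--Calabi--Pogorelov theorem \cite{pog}.

If $f$ is the log-partition function of an exponential family and SGD maximizes the likelihood, then $\Gamma_\theta=\nabla^2f(x^*)$ and $\Sigma:\nabla^3f=\frac12\nabla\Delta f$. Among families with parameter space $\R^d$ and Fisher information bounded above and below, only the Gaussian location families have the locally uniform $O(1/k)$ rate when $a<1/2$.
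\end{remark}

\section{Proof ideas}

\paragraph{Upper bounds.}
The slow iterate is driven by $\Phi(v+u_k,y_k)$. The fast recursion gives the exact identity
\begin{equation}\label{eq:abel}
u_k=\alpha_k^{-1}(X_{k+1}-X_k)-\xi_{k+1},
\end{equation}
however rough $h$ may be. Linear functions of $u_k$ therefore cancel by Abel summation. When $D_xh$ is H\"older, so do quadratic forms $Q$ with $\tr(S_\theta Q)=0$. What remains is the distance from $\Phi$ to such polynomials at the scale $\sqrt{\alpha_k}$.

\paragraph{From the rate to regularity.}
Let $T_k\phi(v)$ be the mean of $\phi(h(z_j))$ over $k\le j<2k$ when the right-hand side is $v$. Summing the slow recursion shows that $T_k\Phi-\Phi$ is at most a multiple of the slow error. Changing $v$ has the same effect as shifting the mean of the fast noise. Over a few fast relaxation times that noise is nearly Brownian, so $T_k\phi$ is nearly smooth in $v$. A function that is well approximated by smooth functions at all scales is itself regular.

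\paragraph{From the rate to an equation.}
For smooth $\psi$, the difference $T_k\psi-\psi$ is to leading order a positive multiple of $\alpha_k\cL\psi$. Since $T_k$ preserves order, this constrains every smooth function that touches $\Phi$ from one side. We can then compare $\Phi$ with solutions of $\cL\psi=0$ on small balls.

\paragraph{Rigidity.}
Differentiating $\Sigma:\nabla^3f=0$ and the Lyapunov equation shows that both $\nabla^2f$ and its inverse are subsolutions, in the matrix order, of one uniformly elliptic operator. Bounded subsolutions are close to their suprema on most of a large ball. The Hessian and its inverse are therefore maximized along the same sequence, which forces the Hessian to be constant.

\section{Conclusion and Discussion}

For a fixed contractive system with nondegenerate martingale noise, locally uniform decoupling is governed by the slow drift viewed as a function of the fast drift. The criterion is H\"older regularity for $b<2a$. With a H\"older fast Jacobian, it becomes an elliptic inequality at $b=2a$, and wider separation requires an elliptic equation. For averaged SGD with covariance \eqref{eq:cov}, only quadratics solve that equation.

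Three questions remain open. We do not know whether rigidity holds for averaging with non-gradient fields in dimension three or more. We have not identified what further conditions a general system needs for $b>2a$. Markovian and degenerate fast noise are also outside our analysis.

\appendix

\section{Basic estimates}

Assumptions~\ref{ass:stab} and~\ref{ass:noise} are in force. A constant $C$ may depend on the system, the stepsizes, and the compact sets under discussion. It does not depend on the target within those sets or on time indices. We write $K\Subset K'$ if $K$ lies in the interior of the compact set $K'\subset\cU$.

\begin{lemma}[Scalar recursion]\label{lem:scalar}
Let $\eta_j=\eta\bar j^{-c}$ with $\eta>0$ and $0<c\le1$. Let $q\ge0$, with $q<\eta$ if $c=1$. There are $n_0$ and $C$ such that, if $n\ge n_0$ and nonnegative numbers satisfy
$s_{j+1}\le(1-\eta_j)s_j+D\eta_j\bar j^{-q}$ for $n\le j<k$, then $s_k\le C(s_n\bar n^q+D)\bar k^{-q}$.
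\end{lemma}

\begin{proof}
For some $\varepsilon>0$ and all large $j$, we have $q/\bar j\le(1-\varepsilon)\eta_j$ and $\eta_j\le1$. Hence $(\bar j+1)^{-q}\ge(1-(1-\varepsilon)\eta_j)\bar j^{-q}$. Induction gives $s_j\le\max\{s_n\bar n^q,D/\varepsilon\}\bar j^{-q}$.
\end{proof}

The next lemma adapts the argument of \cite{chandak} to higher moments and general norms.

\begin{lemma}[Fluctuation scale]\label{lem:moments}
Uniformly on $K$, $\norm{Z_k}_6+\norm{u_k}_6\le C\sqrt{\alpha_k}$.
\end{lemma}

\begin{proof}
Put $R_k=1+\max_{j\le k}\norm{Z_j}_6$, which is bounded on $K$ for each fixed $k$. Fix a large $n$. The constants below do not depend on $n$. Starting from zero at time $n$, define
\[
U_{k+1}=(1-\alpha_k)U_k+\alpha_k\xi_{k+1},\qquad
U'_{k+1}=(1-\nu\beta_k)U'_k+\beta_k\zeta_{k+1}.
\]
These are weighted sums of martingale differences. By Lemma~\ref{lem:scalar} and $(1-t)^2\le1-\frac32t$ for $0\le t\le\frac12$, their squared weights sum to $O(\alpha_k)$ and $O(\beta_k)$. Burkholder's inequality, in the form $\norm{\sum d_j}_6^2\le C\sum\norm{d_j}_6^2$, shows that $N_k=|U_k|+|U'_k|$ satisfies $\norm{N_k}_6\le CR_k\sqrt{\alpha_k}$.

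Let $\hat x_k=x_k-U_k$ and $\hat y_k=y_k-U'_k$. Then
\[
\hat x_{k+1}=\hat x_k+\alpha_k(h(z_k)-v+U_k),\qquad
\hat y_{k+1}=\hat y_k+\beta_k(g(z_k)-w+\nu U'_k).
\]
For $p_k=|\hat x_k-\lambda(v,\hat y_k)|$ and $q_k=|\hat y_k-y^*|$, contraction and the Lipschitz bounds give
\begin{align*}
p_{k+1}&\le(1-\mu\alpha_k)p_k+C_1\alpha_kN_k+C_1\beta_k(p_k+q_k+N_k),\\
q_{k+1}&\le(1-\nu\beta_k)q_k+C_1\beta_k(p_k+N_k).
\end{align*}
Fix $k'\ge n$, and put $\Lambda=4C_1/\nu$ and $P=C_2(R_{k'}+R_n/\sqrt{\alpha_n})$. We claim that
\[
\norm{p_k}_6\le P\sqrt{\alpha_k},\qquad\norm{q_k}_6\le\Lambda P\sqrt{\alpha_k},\qquad n\le k\le k'.
\]
Choose $C_2$ so that this holds at $k=n$ and so that $\norm{N_k}_6\le\min\{1,\mu/(2C_1)\}P\sqrt{\alpha_k}$ for $k\le k'$. One step multiplies the two bounds by at most $1-\mu\alpha_k/2+C_1(2+\Lambda)\beta_k$ and $1-\nu\beta_k/2$. For large $n$, both factors are at most $1-1/(2\bar k)\le\sqrt{\alpha_{k+1}/\alpha_k}$. The claim follows by induction.

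Consequently $\norm{Z_k}_6\le C(R_k+R_n/\sqrt{\alpha_n})\sqrt{\alpha_k}$ for $k\ge n$. Choosing $n$ with $C\sqrt{\alpha_n}\le1/2$ shows that $R_k$ is bounded. The lemma follows, since $|u_k|\le C|Z_k|$.
\end{proof}

\begin{lemma}[Abel cancellation]\label{lem:abel}
Put $q=\max\{a,3/4\}$ and $\vartheta=\nu(1-q)/2$. Fix $k$ and let $\tau_j=\bar k/\bar j$. Suppose that, for $j<k$,
\[
g(z_j)-\Phi(v,y_j)+\zeta_{j+1}=\alpha_j^{-1}(V_{j+1}-V_j)+m_{j+1}+e_j,
\]
where $m_{j+1}$ is a martingale difference and, for all indices that occur,
\[
\norm{V_j}_2\le C\sqrt{\alpha_j}\,\tau_j^{1/8},\qquad
\norm{m_{j+1}}_2\le C\tau_j^{1/8},\qquad
\norm{e_j}_2\le\vartheta\norm{Y_j}_2+\varepsilon\tau_j^q.
\]
Then $\norm{Y_k}_2\le C'(\sqrt{\beta_k}+\varepsilon)$.
\end{lemma}

\begin{proof}
Fix a large $n$, independent of $k$. By Lemma~\ref{lem:moments} we may assume $k>n$. Put $N_n=0$ and $N_{j+1}=(1-\nu\beta_j)N_j+\beta_jm_{j+1}$. Orthogonality and Lemma~\ref{lem:scalar}, with $\eta_j=\frac32\nu\beta_j$ and exponent $b+1/4$, give $\norm{N_j}_2\le C\sqrt{\beta_j}\tau_j^{1/8}$. With $\kappa_j=\beta_j/\alpha_j$, the same bound holds for $\kappa_jV_j$. Note that $\sqrt{\beta_j}\tau_j^{1/8}\le\sqrt{\beta_k}\tau_j^q$.

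The sequence $\hat y_j=y_j-N_j-\kappa_jV_j$ satisfies
\[
\hat y_{j+1}=\hat y_j+\beta_j\big(\Phi(v,y_j)-w+e_j+\nu N_j\big)+(\kappa_j-\kappa_{j+1})V_{j+1}.
\]
Since $|\kappa_j-\kappa_{j+1}|\le C\beta_j\kappa_{j+1}$, slow contraction yields
\[
\norm{\hat y_{j+1}-y^*}_2\le\big(1-(\nu-\vartheta)\beta_j\big)\norm{\hat y_j-y^*}_2+C\beta_j(\sqrt{\beta_k}+\varepsilon)\tau_j^q.
\]
If $b=1$, then $(\nu-\vartheta)c_\beta\ge(1+q)/2>q$, so Lemma~\ref{lem:scalar} applies for every $b$. The initial value is $O(\bar k^{1/8})$ and contributes $O(\bar k^{1/8-q})=O(\sqrt{\beta_k})$.
\end{proof}

\section{Proof of the upper bounds}

Under the hypotheses of Theorem~\ref{thm:sat}, let $\gamma\in(0,1/8]$ be a H\"older exponent for $D_xh$ and $\Gamma$ on the compact sets considered. Then $S_\theta$ is also $\gamma$-H\"older.

\begin{lemma}[Quadratic cancellation]\label{lem:quad}
Assume the hypotheses of Theorem~\ref{thm:sat} and $\cE_j(K)=O(\alpha_j^{3/4})$. For $\theta\in K$ and a symmetric matrix $Q$,
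\[
u_j^\top Qu_j=\alpha_j\tr(S_\theta Q)+\alpha_j^{-1}(V_{j+1}-V_j)+m_{j+1}+e_j,
\]
where $m_{j+1}$ is a martingale difference and
\[
\norm{V_j}_2\le C|Q|\alpha_j,\qquad\norm{m_{j+1}}_2\le C|Q|\sqrt{\alpha_j},\qquad\norm{e_j}_2\le C|Q|\alpha_j^{1+\gamma/2}.
\]
\end{lemma}

\begin{proof}
Write $A=A_\theta$ and $u_j=-AX_j+r_j$. Then $|r_j|\le C|Z_j|$ and $|r_j|\le C(|X_j|^{1+\gamma}+|Y_j|)$. Interpolation gives $\norm{Y_j}_4\le\norm{Y_j}_2^{1/4}\norm{Y_j}_6^{3/4}\le C\alpha_j^{9/16}$. Hence $|Z_j||r_j|$ has $L^2$ norm at most $C\alpha_j^{1+\gamma/2}$.

Let the symmetric matrix $P$ solve $A^\top P+PA=A^\top QA$. Then $|P|\le C|Q|$, and \eqref{eq:lyap} gives $\tr(P\Gamma_\theta)=\tr(S_\theta Q)$. For $V_j=-X_j^\top PX_j$,
\[
\alpha_j^{-1}(V_{j+1}-V_j)=-2X_j^\top P(u_j+\xi_{j+1})-\alpha_j(u_j+\xi_{j+1})^\top P(u_j+\xi_{j+1}).
\]
The centered part of the right side has $L^2$ norm at most $C|Q|\sqrt{\alpha_j}$. Its conditional mean is
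\[
-2X_j^\top Pu_j-\alpha_ju_j^\top Pu_j-\alpha_j\tr\big(P\Gamma(\theta,z_j)\big).
\]
Now $-2X_j^\top Pu_j=u_j^\top Qu_j+O(|Q||Z_j||r_j|)$ and $|\Gamma(\theta,z_j)-\Gamma_\theta|\le C(|Z_j|^\gamma+|Z_j|^2)$. Rearranging proves the lemma.
\end{proof}

\begin{proposition}[Polynomial approximation gives a rate]\label{prop:direct}
Let $K\Subset K'$. Suppose that for all small $r>0$ and all $(v,y)\in K'$ there are a matrix $H$ with $|H|\le C$ and an $\R^{d_y}$-valued quadratic form $Q$ such that
\begin{equation}\label{eq:poly}
|\Phi(v+u,y)-\Phi(v,y)-Hu-Q[u]|\le\varepsilon(r)(1+|u|/r)^p\qquad\text{for all }u.
\end{equation}
Assume one of the following.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $p=2$ and $Q=0$.
\item The hypotheses of Lemma~\ref{lem:quad} hold, $p=2+\gamma$, $|Q|\le C\log(1/r)$, and $\tr(S_{(v,y)}Q)=0$ in each coordinate.
\end{enumerate}
Then, for large $k$, $\cE_k(K)\le C\big(\sqrt{\beta_k}+\varepsilon(\sqrt{\alpha_k})+\alpha_k^{p/2}\log\bar k\big)$.
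\end{proposition}

\begin{proof}
Fix $(v,y^*)\in K$ and $k$. Put $r=\sqrt{\alpha_k}$ and $\varepsilon=\varepsilon(r)$. For a given $y$, let $D(u)=\Phi(v+u,y)-\Phi(v+u,y^*)$, so that $|D|\le C|y-y^*|$ everywhere.

Suppose $(v,y)\in K'$ and let $n\ge1$. By \eqref{eq:poly} at both points, $t\mapsto D(tu)$ is within $2\varepsilon(1+n|u|/r)^p$ of a polynomial of degree at most two on $[0,n]$. The increment of such a polynomial from $0$ to $1$ is at most $C/n$ times its supremum on $[0,n]$. Fixing $n$ large gives
\[
|D(u)-D(0)|\le\vartheta|y-y^*|+C\varepsilon(1+|u|/r)^p,
\]
with $\vartheta$ as in Lemma~\ref{lem:abel}. If $(v,y)\notin K'$, then $|y-y^*|$ is bounded below, so $|D(u)-D(0)|\le C|y-y^*|^p$.

Take $H$ and $Q$ from \eqref{eq:poly} at $(v,y^*)$. Since $g(z_j)=\Phi(v+u_j,y_j)$, these bounds and Lemma~\ref{lem:moments} give, for $j\le k$,
\[
\norm{g(z_j)-\Phi(v,y_j)-Hu_j-Q[u_j]}_2\le\vartheta\norm{Y_j}_2+C(\varepsilon+\alpha_k^{p/2})\tau_j^{ap/2}.
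\]
In both cases $ap/2\le q$, because $a\le1/2$ in case (b). Expand $Hu_j$ by \eqref{eq:abel}, and in case (b) expand $Q[u_j]$ by Lemma~\ref{lem:quad}. Since $\sqrt{\alpha_j}\log\bar k=\sqrt{\alpha_j}(\log\bar j+\log\tau_j)\le C\tau_j^{1/8}$, Lemma~\ref{lem:abel} applies and gives the bound.
\end{proof}

\section{Proof of the inverse theorem}\label{app:inverse}

Fix $K'$. For a fixed value $y$ of the slow target and $(v,y)\in K'$, define
\[
T_k\phi(v)=\sum_{j=k}^{2k-1}\pi_j\,\E_{(v,y)}\phi(h(z_j)),\qquad
\pi_j=\beta_j\Big/\sum_{i=k}^{2k-1}\beta_i.
\]
This operator is positive and preserves constants. Put $\bar\cE_k=\max_{k\le j\le2k}\cE_j(K')$.

\begin{lemma}[Approximation]\label{lem:approx}
If $\ell$ is affine with slope $H$, then on $K'$
\[
|T_k\ell-\ell|\le C|H|k^{a/2-1},\qquad |T_k\Phi(\cdot,y)-\Phi(\cdot,y)|\le C\bar\cE_k.
\]
\end{lemma}

\begin{proof}
The weights $\pi_j/\alpha_j$ are monotone and at most $C/(k\alpha_k)$. Summation by parts gives, for any integrable $V_j$,
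\begin{equation}\label{eq:window}
\Big|\sum_j\pi_j\alpha_j^{-1}\E(V_{j+1}-V_j)\Big|\le\frac{C}{k\alpha_k}\max_{k\le j\le2k}\norm{V_j}_1.
\end{equation}
With \eqref{eq:abel} and Lemma~\ref{lem:moments}, this proves the first bound. For the second, sum the slow recursion:
\[
\E(Y_{2k}-Y_k)=\sum_{j=k}^{2k-1}\beta_j\,\E\big[\Phi(h(z_j),y_j)-\Phi(v,y)\big].
\]
Divide by $\sum\beta_j$, which is bounded below. Replacing $y_j$ by $y$ then costs at most $C\bar\cE_k$.
\end{proof}

\begin{lemma}[Smoothing]\label{lem:smooth}
Suppose $\cE_k(K')=o(\sqrt{\alpha_k})$. There is a constant $C$ such that the following holds for each $M\ge2$ and all $k\ge k(M)$. Let $\delta=\sqrt{\alpha_k}$ and $|e|\le\delta/M$, and let $(v,y)$ and $(v\pm e,y)$ lie in $K'$. If $F(u)=\phi(v+\delta u)$ satisfies
\[
|F(u)|\le1+|u|^2,\qquad|F(u)-F(u')|\le M^4(1+|u|+|u'|)|u-u'|,
\]
then $|\Delta_e^2T_k\phi(v)|\le CM^{-2}\log M$.
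\end{lemma}

\begin{proof}
It suffices to treat each index $j\in[k,2k)$. In this proof $C$ does not depend on $M$. The notation $o(1)$ refers to $k\to\infty$ with $M$ fixed, uniformly in all other quantities.

\emph{Step 1: reduction to a short window.}
Choose $t_*$ with $e^{-\mu t_*}=M^{-6}$. Put $n=j-\lceil t_*/\alpha_j\rceil$ and $t_i=\sum_{l=n}^{i-1}\alpha_l$. Since $j-n=o(k)$, we have $\alpha_i/\alpha_j=1+o(1)$ on this window, and $t_*\le t_j\le t_*+1$ for large $k$. Let
\[
x^\circ=\lambda(v,y),\qquad\bar h(u)=\delta^{-1}\big(h(x^\circ+\delta u,y)-v\big).
\]
Then $\bar h(0)=0$, and $\bar h$ has the same Lipschitz and contraction constants as $h(\cdot,y)$. For a path $\omega=(\omega_n,\dots,\omega_j)$ with $\omega_n=0$, let $G(\omega)=\tilde U_j$, where
\[
\tilde U_n=0,\qquad\tilde U_{i+1}=\tilde U_i+\alpha_i\bar h(\tilde U_i)+\omega_{i+1}-\omega_i.
\]
We have $G(0)=0$. By Gronwall's inequality, $G$ is Lipschitz in the supremum norm with constant at most $e^{C(t_*+1)}$. Put $\psi=F\circ\bar h\circ G$.

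Consider the target $(v+\delta\epsilon,y)$, where $\epsilon\in\{0,\pm e/\delta\}$. Let $U_i=(x_i-x^\circ)/\delta$ and $W_i=\delta^{-1}\sum_{l=n}^{i-1}\alpha_l\xi_{l+1}$. Then $\norm{U_i}_2\le C$, and
\[
\delta^{-1}(h(z_i)-v)=\bar h(U_i)+r_i,\qquad
U_{i+1}=U_i+\alpha_i(\bar h(U_i)+r_i-\epsilon)+W_{i+1}-W_i,
\]
where $\norm{r_i}_2\le C\cE_i(K')/\delta=o(1)$. Write $W-\epsilon t$ for the path $(W_i-\epsilon t_i)$. Contraction gives $\norm{U_j-G(W-\epsilon t)}_2\le CM^{-6}+o(1)$. By the Lipschitz bound on $F$ and Cauchy--Schwarz,
\begin{equation}\label{eq:step1}
|\E\phi(h(z_j))-\E\psi(W-\epsilon t)|\le CM^{-2}+o(1).
\end{equation}

\emph{Step 2: Gaussian replacement.}
The matrix $\Lambda=(\alpha_j/\alpha_k)\Gamma_{(v,y)}$ lies in a compact set of positive definite matrices and does not depend on $\epsilon$. By Assumption~\ref{ass:noise} and Lemma~\ref{lem:moments}, the conditional covariance of $W_{i+1}-W_i$ is $\alpha_i(\Lambda+o(1))$ in $L^1$. The fourth moments of these increments sum to $o(1)$. Both facts persist if the window is extended until $t_i$ passes $t_*+1$.

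These are the covariance and Lyapunov conditions of the martingale functional central limit theorem \cite[Theorem 7.1.4]{ek}. Along any sequence of parameters with $k\to\infty$ and $\Lambda$ convergent, the interpolated path $W$ therefore converges weakly in $C[0,t_*+1]$ to Brownian motion with the limiting covariance. Its supremum has bounded fourth moment by Burkholder's inequality, so the convergence also holds in the $2$-Wasserstein distance.

By compactness, $W$ can be coupled with a Brownian motion $B$ of covariance $\Lambda$ so that $\norm{\max_i|W_i-B_{t_i}|}_2=o(1)$. Writing $B$ also for the sampled path, we get
\begin{equation}\label{eq:step2}
|\E\psi(W-\epsilon t)-\E\psi(B-\epsilon t)|=o(1).
\end{equation}

\emph{Step 3: change of measure.}
We first check that $\norm{\psi(B)}_2\le C$. Let $N_n=0$ and $N_{i+1}=(1-\alpha_i)N_i+B_{t_{i+1}}-B_{t_i}$. These are centered Gaussian vectors with bounded covariance. For $\omega=B$,
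\[
|\tilde U_{i+1}-N_{i+1}|\le(1-\mu\alpha_i)|\tilde U_i-N_i|+C\alpha_i|N_i|.
\]
Hence $\norm{G(B)}_4\le C$, which gives the claim.

Shifting the Gaussian increments gives $\E\psi(B-\epsilon t)=\E[\psi(B)L_\epsilon]$, where
\[
L_\epsilon=\exp\big(-\epsilon^\top\Lambda^{-1}B_{t_j}-\kappa/2\big),\qquad
\kappa=t_j\epsilon^\top\Lambda^{-1}\epsilon\le CM^{-2}\log M.
\]
Since $\E(L_\epsilon+L_{-\epsilon}-2)^2=4(\cosh\kappa-1)\le C\kappa^2$, the second difference of the three Gaussian expectations is at most $C\kappa$. Combine this with \eqref{eq:step1} and \eqref{eq:step2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inverse}]
\emph{Localization and mollification.}
Given $K\Subset K'$, choose a smooth cutoff $\chi$ that equals $1$ near $K$ and is supported in the interior of $K'$. Let $\Psi=\chi\Phi$. Let $\Omega(t)$ be the supremum of $|\Delta_e^2\Psi(\cdot,y)(v)|$ over all $(v,y)$ and $|e|\le t$. Since $\Psi$ is Lipschitz, $\Omega(t)\le Ct$. For $(v,y)\in K'$ and all $u$, suppressing $y$,
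\begin{equation}\label{eq:cutoff}
\Psi(v+u)-\Psi(v)=\chi(v)\big(\Phi(v+u)-\Phi(v)\big)+\Phi(v)D_v\chi(v)u+O(|u|^2).
\end{equation}
For small $e$, a second difference of $\Psi$ vanishes unless its three points lie in $K'$. Hence $\Omega_K(t)\le\Omega(t)\le C(\Omega_{K'}(t)+t^2)$ for small $t$.

Let $\varphi$ be a smooth even probability density supported in $\{|u|\le1\}$. Let $\Psi_r$ be the mollification of $\Psi$ in $v$ by $\varphi$ at scale $r$. Since $D^2\varphi$ is even and has integral zero,
\begin{equation}\label{eq:moll}
|\Psi_r-\Psi|\le\Omega(r),\qquad|D_v\Psi_r|\le C,\qquad|D_v^2\Psi_r|\le Cr^{-2}\Omega(r).
\end{equation}

\emph{Regularity implies the rate.}
For $(v,y)\in K$ we have $|(\Phi-\Psi)(v+u,y)|\le C|u|^2$. Taylor's formula for $\Psi_r$ and \eqref{eq:moll} therefore give \eqref{eq:poly} on $K$, with $H=D_v\Psi_r(v,y)$, $Q=0$, $p=2$, and $\varepsilon(r)=C(\Omega_{K'}(r)+r^2)$. As $K$ is arbitrary, Proposition~\ref{prop:direct}(a) proves both the $O$ and the $o$ statement.

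\emph{The rate implies regularity.}
The $O$ statement for $s=1$ holds because $\Phi$ is Lipschitz. In all other cases Lemma~\ref{lem:smooth} applies. Put $E_k=\bar\cE_k+\alpha_k+k^{a/2-1}$. The last two terms are $o(\alpha_k^{s/2})$, because $s<2$, $as\le1$, and $a<1$. By \eqref{eq:cutoff} and Lemma~\ref{lem:approx}, $|T_k\Psi-\Psi|\le CE_k$ on $K'$.

Fix $M\ge2$ and a large $k$. Let $\delta=\sqrt{\alpha_k}$, $r=\delta/M^2$, and $|e|\le\delta/M$, with $(v,y)$ and $(v\pm e,y)$ in $K'$. Let $\ell$ be the affine function tangent to $\Psi_\delta$ at $v$, and put
\[
\phi=\Psi_r-\ell=(\Psi_r-\Psi_\delta)+(\Psi_\delta-\ell).
\]
Evaluate both summands at $v+\delta u$ and regard them as functions of $u$. By \eqref{eq:moll}, the first is bounded by $2\Omega(\delta)$ and has second derivative at most $CM^4\Omega(\delta)$. Its first derivative is therefore at most $CM^4\Omega(\delta)$. The second vanishes to first order at $0$ and has second derivative at most $C\Omega(\delta)$. Lemma~\ref{lem:smooth} gives $|\Delta_e^2T_k\phi(v)|\le CM^{-2}(\log M)\Omega(\delta)$.

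Now take second differences in the identity
\[
\Psi=(\Psi-T_k\Psi)+T_k(\Psi-\Psi_r)+T_k\phi+(T_k\ell-\ell)+\ell.
\]
This yields, with $C$ independent of $M$,
\[
\Omega(\delta/M)\le CE_k+C\Omega(\delta/M^2)+CM^{-2}(\log M)\Omega(\delta).
\]
For each small $t$ choose $k=k(t)$ with $Mt\le\delta\le2Mt$. Then, for $t\le t_0(M)$,
\begin{equation}\label{eq:three}
\Omega(t)\le CE_{k(t)}+C\Omega(2t/M)+CM^{-2}(\log M)\,\Omega(2Mt).
\end{equation}
Since $s<2$, we can fix $M$ with $2C/M+C(2M)^sM^{-2}\log M\le1/2$.

For $\eta>0$, the quantity $N_\eta=\sup_{t>0}\Omega(t)/(t^s+\eta t)$ is finite. Use \eqref{eq:three} and $E_{k(t)}=O(t^s)$ for $t\le t_0$, and $\Omega(t)\le Ct$ for $t>t_0$. This gives $N_\eta\le C'+N_\eta/2$ with $C'$ independent of $\eta$. Letting $\eta\to0$ proves $\Omega(t)\le2C't^s$.

In the $o$ case, $E_{k(t)}=o(t^s)$. Then \eqref{eq:three} shows that the finite number $N=\limsup_{t\to0}\Omega(t)/t^s$ satisfies $N\le N/2$, so $N=0$.
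\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sub}]
For a bounded continuous function and $1<s<2$, second differences are $O(t^s)$ if and only if the function is $C^{1,s-1}$, with equivalent norms \cite[Chapter V, \S4]{stein}. Apply this to $\Psi(\cdot,y)$, and use Theorem~\ref{thm:inverse} with $s=b/a$.

For the second claim, let $F_N$ be the set of $\theta\in\cU$ with $\E_\theta|Y_k|^2\le N\beta_k$ for all $k$. Second moments are lower semicontinuous under weak convergence, so $F_N$ is relatively closed. Its boundary is therefore nowhere dense. Outside the union of these boundaries over integer $N$, a target with the rate $O(\beta_k)$ lies in the interior of some $F_N$. The first claim applies on that interior. It also gives the converse implication at every target.
\end{proof}

\section{Proof of the elliptic characterization}\label{app:sat}

We use the following facts from \cite{gt} about a uniformly elliptic operator $\cM=\sum_{i,j}S_{ij}(\cdot)\partial_{ij}$ on Euclidean balls $B_r\subset\R^d$. They are elementary when $d=1$. In (E1)--(E3) the coefficients are $\gamma$-H\"older and $r\le1$.
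\begin{enumerate}[label=(E\arabic*),leftmargin=*]
\item The equation $\cM\psi=0$ has a classical solution in $B_r$ for any continuous boundary data. On $B_{r/2}$, classical solutions satisfy $r|D\psi|+r^2|D^2\psi|+r^{2+\gamma}[D^2\psi]_\gamma\le C\sup_{B_r}|\psi|$. They are $C^{3,\gamma}$ if the coefficients are $C^{1,\gamma}$ (Theorems 6.2, 6.13, 6.17).
\item If $\psi\in W^{2,d}_{\rm loc}(B_r)\cap C(\overline{B_r})$ vanishes on the boundary, then $|\psi|\le Cr^2\norm{\cM\psi}_{L^\infty}$ (Theorem 9.1).
\item For smooth $\psi$ and $1<q<\infty$, $\norm{\psi}_{W^{2,q}(B_{r/2})}\le C_{r,q}\sup_{B_r}(|\psi|+|\cM\psi|)$ (Theorem 9.11).
\item If $\psi\ge0$ is $C^2$ and $\cM\psi\le0$ in $B_{2r}$, then $\big(|B_r|^{-1}\int_{B_r}\psi^{p_0}\big)^{1/p_0}\le C\inf_{B_r}\psi$. Here $p_0>0$ and $C$ depend only on $d$ and the ellipticity constants (Theorem 9.22).
\item If $d=2$ and $\cM\psi=0$ classically in $B_r$, then $r^{1+\gamma_0}[D\psi]_{\gamma_0,B_{r/2}}\le C\sup_{B_r}|\psi|$. Here $\gamma_0>0$ and $C$ depend only on the ellipticity constants (Theorem 12.4).
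\end{enumerate}

Fix $y$, and let $\phi$ be a coordinate of $\Phi(\cdot,y)$. For a ball with $\overline{B_r(v)}\times\{y\}\subset K'$, let $\phi^r$ solve $\cL\phi^r=0$ in $B_r(v)$ with boundary values $\phi$. All constants below are uniform in $y$.

\begin{lemma}[Comparison]\label{lem:compare}
Assume the hypotheses of Theorem~\ref{thm:sat}, and suppose $D=\limsup_k\cE_k(K')/\alpha_k$ is finite. Then $|\phi-\phi^r|\le CDr^2$ on every such ball.
\end{lemma}

\begin{proof}
Suppose that $\psi$ is $C^2$ near $v'$, that $(v',y)\in K'$, and that $\phi-\psi$ has a local maximum at $v'$. Since $\phi$ is Lipschitz, for each $\eta>0$ there is $C_\eta$ such that
\[
\phi(v'+u)-\phi(v')\le D\psi(v')u+\tfrac12u^\top\big(D^2\psi(v')+\eta I\big)u+C_\eta|u|^3\qquad\text{for all }u.
\]
Apply $T_k$ at $v'$. By Lemma~\ref{lem:approx}, the left side is at least $-C\bar\cE_k$. The linear term is $O(k^{a/2-1})$, which is $o(\alpha_k)$ because $a\le1/2$. The cubic term is $O(\alpha_k^{3/2})$. By Lemma~\ref{lem:quad} and \eqref{eq:window}, the quadratic term equals
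\[
\tfrac12\Big(\sum_j\pi_j\alpha_j\Big)\big(\cL\psi(v')+\eta\tr S_{(v',y)}\big)+o(\alpha_k).
\]
Here $\alpha_k/2\le\sum_j\pi_j\alpha_j\le\alpha_k$. Letting $k\to\infty$ and then $\eta\to0$ gives $\cL\psi(v')\ge-CD$.

Now take $\psi(v+u)=\phi^r(v+u)+N(r^2-u^\top u)$, for which $\cL\psi=-2N\tr S$. For $N>C'D$, the previous inequality excludes an interior maximum of $\phi-\psi$. Since $\phi=\psi$ on the boundary, $\phi\le\phi^r+Nr^2$. Apply the same argument to $-\phi$.
\end{proof}

\begin{lemma}[Approximation by harmonic quadratics]\label{lem:harm}
Suppose that $|\phi-\phi^r|\le Cr^2$ on $B_r(v)$ for every coordinate $\phi$, all $(v,y)\in K$, and all $r\le r_0$. Then \eqref{eq:poly} holds on $K$ with $p=2+\gamma$, $\varepsilon(r)=Cr^2$, $|H|\le C$, $|Q|\le C\log(1/r)$, and $\tr(S_{(v,y)}Q)=0$.
\end{lemma}

\begin{proof}
By equivalence of norms we may take $|\cdot|$ Euclidean. Let $r_i=2^{-i}r_0$, $d_0=\phi^{r_0}$, and $d_i=\phi^{r_i}-\phi^{r_{i-1}}$. On $B_{r_i}(v)$ we have $\cL d_i=0$ and $|d_i|\le Cr_i^2$. By (E1), on the half ball,
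\[
|Dd_i|\le Cr_i,\qquad|D^2d_i|\le C,\qquad[D^2d_i]_\gamma\le Cr_i^{-\gamma}.
\]
Let $J_n(u)$ be the second-order Taylor polynomial of $\phi^{r_n}=\sum_{i\le n}d_i$ at $v$. Its linear coefficient is $O(1)$, its Hessian is $O(n+1)$, and $\tr(S_{(v,y)}D^2J_n)=0$. Summing the Taylor remainders gives $|\phi(v+u)-J_n(u)|\le Cr_n^2$ for $|u|\le r_n/2$.

If $r_m/4<|u|\le r_m/2$ with $m<n$, then $|\phi(v+u)-J_m(u)|\le C|u|^2$ and $|J_n(u)-J_m(u)|\le C(n-m)|u|^2$. If $|u|>r_0/2$, then $|\phi(v+u)|+|J_n(u)|\le C(n+1)|u|^2$. In every case
\[
|\phi(v+u)-J_n(u)|\le Cr_n^2(1+|u|/r_n)^{2+\gamma}.
\]
Choose $n$ with $r_n\le r<2r_n$, and subtract the estimate at $u=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sat}]
(i) Suppose $\cE_k(K)=O(\alpha_k)$ for every $K$. By Lemma~\ref{lem:compare}, the conclusion of Lemma~\ref{lem:harm} holds on every compact set. The mollification $\Phi_r$ then satisfies $D_v^2\Phi_r=2Q+O(1)$ at each point. Hence $|\cL\Phi_r|\le C$ locally, uniformly in $r$. By (E3), $\Phi_r(\cdot,y)$ is bounded in $W^{2,q}_{\rm loc}$. Taking weak limits as $r\to0$ shows that $\cL\Phi$ is locally bounded.

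Conversely, suppose $\cL\Phi$ is locally bounded. Applying (E2) to $\phi-\phi^r$ verifies the hypothesis of Lemma~\ref{lem:harm} on every $K$. In particular $\Omega_K(t)\le Ct^2\log(1/t)$ for small $t$. Theorem~\ref{thm:inverse} with $s=3/2$ gives $\cE_k(K)=O(\alpha_k^{3/4})$. Proposition~\ref{prop:direct}(b) now applies, and gives $\cE_k(K)=O(\sqrt{\beta_k}+\alpha_k)=O(\alpha_k)$.

(ii) If $\cE_k(K)=o(\alpha_k)$ for every $K$, then Lemma~\ref{lem:compare} applies with $D=0$. Thus $\phi=\phi^r$ is a classical solution.

Conversely, suppose $\cL\Phi=0$. By (E1), the second-order Taylor polynomial of $\Phi(\cdot,y)$ satisfies \eqref{eq:poly} with $p=2+\gamma$ and $\varepsilon(r)=Cr^{2+\gamma}$. Its quadratic part is bounded and has $\tr(S_{(v,y)}Q)=0$. Part (i) supplies the hypothesis of Lemma~\ref{lem:quad}. Proposition~\ref{prop:direct}(b) gives $\cE_k(K)=O(\sqrt{\beta_k}+\alpha_k^{1+\gamma/2}\log\bar k)$, which is $o(\alpha_k)$ because $b>2a$.
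\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:affine}]
Under \eqref{eq:affine}, $g(z_j)-\Phi(v,y_j)=Hu_j$. Identity \eqref{eq:abel} and Lemma~\ref{lem:abel} with $\varepsilon=0$ give decoupling.

For the converse, $A_\theta$ and its inverse are bounded and $\Sigma_\theta=\int_0^\infty e^{-tA_\theta}\Gamma_\theta e^{-tA_\theta^\top}dt$. Hence $\cL$ is uniformly elliptic on the whole space. By Theorem~\ref{thm:sat}(ii), each coordinate of $\Phi(\cdot,y)$ is an entire Lipschitz solution of $\cL\phi=0$. Such a solution is affine. This is immediate for $d_x=1$, follows from (E5) with $r\to\infty$ for $d_x=2$, and is the classical Liouville theorem for constant coefficients. Thus $\Phi(v,y)=H(y)v+G(y)$. Since $\Phi$ is Lipschitz in $y$ uniformly in $v$, the matrix $H(y)$ is constant.
\end{proof}

\section{Proofs for averaged stochastic gradient descent}\label{app:sgd}

\begin{proof}[Proof of Theorem~\ref{thm:liouville}]
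Write $\Sigma=\Sigma_0+\frac c2I$, where $\Sigma_0=\int_0^\infty e^{-tA}\Gamma_0e^{-tA}dt\succeq0$ solves
\begin{equation}\label{eq:lyap0}
A\Sigma_0+\Sigma_0A=\Gamma_0.
\end{equation}
The operator $\cM=\sum_{i,j}\Sigma_{ij}\partial_{ij}$ is uniformly elliptic on $\R^d$. We show that $\cM A\succeq0$ and $\cM(A^{-1})\succeq0$.

Fix a point and a vector $e$, and use a dot for the derivative in direction $e$. Let $N$ be the symmetric solution of $AN+NA=\dot A$. Differentiating \eqref{eq:lyap0} gives $A\dot\Sigma+\dot\Sigma A=-(\dot A\Sigma_0+\Sigma_0\dot A)$. The hypothesis says that $\tr(\Sigma\dot A)=0$ everywhere. Differentiating this once more gives
\[
e^\top(\cM A)e=\tr(\Sigma\ddot A)=-\tr(\dot\Sigma\dot A)
=-\tr\big((A\dot\Sigma+\dot\Sigma A)N\big)=2\tr(\Sigma_0\dot AN).
\]
Substitute $\dot A=AN+NA$ and use \eqref{eq:lyap0}:
\[
e^\top(\cM A)e=\tr(\Gamma_0N^2)+2\tr(\Sigma_0NAN)\ge0.
\]

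For the inverse,
\[
A\,\cM(A^{-1})\,A=-\cM A+2\sum_{i,j}\Sigma_{ij}(\partial_iA)A^{-1}(\partial_jA).
\]
By symmetry of third derivatives, $(\partial_iA)e$ is the $i$th column of $\dot A$. Using $\Sigma\succeq\Sigma_0$ and $A^{-1}\dot A-N=A^{-1}NA$, we obtain
\begin{align*}
(Ae)^\top\cM(A^{-1})(Ae)
&=2\tr(\Sigma\dot AA^{-1}\dot A)-2\tr(\Sigma_0\dot AN)\\
&\ge2\tr(\Sigma_0\dot AA^{-1}NA)\\
&=2\tr(\Sigma_0\,ANA^{-1}NA)+\tr(\Gamma_0N^2)\ge0.
\end{align*}

Thus, for every fixed $e$, both $e^\top Ae$ and $e^\top A^{-1}e$ are bounded subsolutions. As in the Evans--Krylov theory, we apply the weak Harnack inequality to them. For any bounded subsolution $\psi$, (E4) gives
\[
\frac1{|B_r|}\int_{B_r}(\sup\psi-\psi)^{p_0}\longrightarrow0\qquad(r\to\infty).
\]
Summing this limit over a finite family of bounded subsolutions shows that the family has a common maximizing sequence.

Let $e$ range over a countable dense set. A diagonal argument gives one sequence $x_n$ that maximizes all the functions $e^\top Ae$ and $e^\top A^{-1}e$. Along a subsequence, $A(x_n)\to A_\infty\succ0$. Then $A(x)\preceq A_\infty$ and $A(x)^{-1}\preceq A_\infty^{-1}$ for every $x$. Inversion reverses the matrix order, so $A(x)=A_\infty$.
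\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sgd}]
Here $\Phi(v,y)=\lambda(v)-y$ with $\lambda(v)=(\nabla f)^{-1}(-v)$. The map $\nabla f$ is bi-Lipschitz. Hence $\lambda$ is $C^1$ if and only if $f$ is $C^2$, and then
\begin{equation}\label{eq:Dlambda}
D\lambda=-\big(\nabla^2f\circ\lambda\big)^{-1}.
\end{equation}
It follows that $D\lambda$ and $\nabla^2f$ are locally H\"older with the same exponents. Corollary~\ref{cor:sub} gives (i).

Let $a\le1/2$. If the rate holds, then Theorem~\ref{thm:inverse} with $s=3/2$ shows that $\nabla^2f$ is locally H\"older. The Sobolev condition in (ii) implies the same by Morrey's embedding. In either case Theorem~\ref{thm:sat} is available. By \eqref{eq:Dlambda} and the Sobolev chain rule, $\lambda\in W^{2,q}_{\rm loc}$ if and only if $f\in W^{3,q}_{\rm loc}$. Differentiate $\nabla f(\lambda(v))=-v$ twice and contract with $S=A\Sigma A$, where $A=\nabla^2f$. This gives
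\[
\cL\Phi=-\big(A^{-1}(\Sigma:\nabla^3f)\big)\circ\lambda\qquad\text{almost everywhere}.
\]
Theorem~\ref{thm:sat}(i) now proves (ii).

For (iii), suppose the rate holds. Since $k^{-1/2}=o(\alpha_k)$, Theorem~\ref{thm:sat}(ii) and (E1) show that $\lambda$ is locally $C^{2,\gamma}$ and that $\cL\lambda=0$. Hence $f$ is locally $C^{3,\gamma}$ and $\Sigma:\nabla^3f=0$. By \eqref{eq:cov}, $\Sigma$ is a smooth function of $\nabla^2f$, so it is locally $C^{1,\gamma}$. Applying (E1) to each $\partial_lf$ gives $f\in C^4$. Positive definiteness of $\Gamma_\theta$ gives $\Gamma_0+cI\succ0$, so $f$ is quadratic by Theorem~\ref{thm:liouville}.

Conversely, if $f$ is quadratic, then \eqref{eq:affine} holds, and Corollary~\ref{cor:affine} gives the rate.
\end{proof}

\end{document}
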